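\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\Ld}{\mathcal{L}^{d}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esslim}{ess\,lim}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
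\numberwithin{equation}{section}

\title{Gamma-convergence of the adversarial perimeter:\\ many classes, rough distributions, and a sharp regularity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bungert and Stinson found the Gamma-limit of the nonlocal perimeter of adversarial training for two classes, Euclidean attacks, and bounded $BV$ densities whose sum is bounded away from zero. We compute the Gamma-limit for any number of classes, class-dependent star-shaped attacks, and all non-negative $BV$ densities, with no upper or lower bound. More generally, a density need only be comparable to a $BV$ function and have one-sided limits on almost every line. For two classes we also prove Gamma-convergence for an arbitrary feature distribution on a complete separable metric space, under a weak continuity condition on the label probability. This leads to the exact regularity threshold: in the theorem of Bungert and Stinson, a Gamma-limit always exists with $B^s_{p,q}$ in place of $BV$ if and only if $sp>1$, or $sp=1$ and $q<\infty$. As a further application we obtain the first-order expansion of multiclass adversarial training without a source condition.
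\end{abstract}

\tableofcontents

\section{Introduction}

Accurate classifiers can often be fooled by very small changes of their input \cite{Sz}. The standard defense is adversarial training \cite{Madry}, in which one minimizes the loss after the worst permitted perturbation. For $K$ labels and the $0$-$1$-loss, a classifier is a partition $\bA=(A_1,\dots,A_K)$ of the feature space $\Omega\subset\R^d$, and the objective is
\begin{equation}\label{eq:risk}
R_\eps(\bA):=\sum_{i=1}^K\rho_i\big(\{x\in\Omega:(x+\eps C_i)\cap\Omega\not\subset A_i\}\big).
\end{equation}
Here $\rho_i$ is the unnormalized distribution of class $i$, the set $C_i$ describes the attacks available against this class, and $\eps>0$ is the adversarial budget.

Bungert, Garc\'ia Trillos, and Murray \cite{BGM} showed for $K=2$ that \eqref{eq:risk} is the ordinary risk plus $\eps$ times a nonlocal perimeter $\Per_\eps$; see \cite{GJK} for several classes. When only one measure is involved, such a perimeter is a Minkowski content at scale $\eps$. Its Gamma-limit for the Lebesgue measure was found by Chambolle, Lisini, and Lussardi \cite{CLL}. Ambrosio, Di Marino, and Gigli \cite{ADG} identified the relaxed Minkowski content with the perimeter in any metric measure space.

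In adversarial training the two sides of an interface are weighted by different measures, and their interaction survives in the limit. This was discovered by Bungert and Stinson \cite[Theorem 2.3]{BS}. They take $K=2$, Euclidean attacks, a bounded Lipschitz domain, and densities with
\begin{equation}\label{eq:BShyp}
\rho_1,\rho_2\in BV(\Omega)\cap L^\infty(\Omega),\qquad \essinf_\Omega(\rho_1+\rho_2)>0,
\end{equation}
and prove that $\Per_\eps$ Gamma-converges to
\begin{equation}\label{eq:BSlimit}
\int_{\partial^*A_1}\min\{\rho_1^\nu+\rho_2^\nu,\ \rho_1^{-\nu}+\rho_2^{-\nu},\ \rho_1^\nu+\rho_2^{-\nu}\}\de\Hd .
\end{equation}
Here $\nu$ is the inner normal of $A_1$ and the superscripts denote traces. Under an additional source condition they deduce that adversarial training selects a Bayes classifier minimizing \eqref{eq:BSlimit}. Recently, Lunk et al.\ \cite[Appendix C]{LKGB} extended the Gamma-convergence to general norms, for two densities that are continuous on $\overline\Omega$ and have positive sum. Other work on small budgets concerns curvature flows \cite{BLS} and Hausdorff convergence of minimizers \cite{MM,MMS}. To our knowledge, \cite{BS,LKGB} are the most general Gamma-convergence results available for this perimeter.

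We extend them in three ways.
\begin{enumerate}
\item Theorem~\ref{thm:gamma} gives an explicit Gamma-limit for every $K$ and all bounded, open, star-shaped attack sets. Both pointwise bounds in \eqref{eq:BShyp} are removed, and the densities need not have bounded variation.
\item Theorem~\ref{thm:metric} treats two classes on any complete separable metric space. The feature distribution $\rho_1+\rho_2$ is arbitrary. The only hypothesis is on the conditional label probability, and continuity is sufficient.
\item Theorem~\ref{thm:threshold} determines which Besov spaces can replace $BV$ in \eqref{eq:BShyp}. Below the threshold there may be no Gamma-limit at all.
\end{enumerate}
The recovery sequences behind the first result are accurate enough to give the first-order Gamma-expansion of \eqref{eq:risk}, a question raised in \cite[Section 4.2]{BS}. For discontinuous densities the answer is in general different from \eqref{eq:BSlimit}.

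Several of our tools come from earlier work. As in \cite{CLL,BS}, compactness is obtained from truncated distance functions. As in \cite{BS}, the lower bound uses slicing, and the upper bound moves the interface to the cheaper side of a discontinuity (see also \cite{FL}). Instead of approximating by smooth interfaces, however, we construct recovery sequences by a single shifted plurality vote at scale $\eps$. This resembles one thresholding step of \cite{MBO}. We evaluate its energy by an averaging identity in the spirit of the blow-up method \cite{FM}. In metric spaces the upper bound follows the coarea argument of \cite{ADG}. The new point there is the lower bound, where an inner and an outer transition layer are blended according to the label probability.

Section~\ref{sec:setup} contains the setting and the statements. The convergence theorems are proved in Section~\ref{sec:gamma}. In Section~\ref{sec:appl} we derive the regularity threshold and the expansion of adversarial training.

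\section{Setup and main results}\label{sec:setup}

\subsection{Notation}

\paragraph{Domain and attacks}
Let $d\ge1$ and $K\ge2$. The set $\Omega$ is either $\R^d$ or a bounded Lipschitz domain, and partitions of $\Omega$ are Borel. Each attack set $C_i\subset\R^d$ is open, contains the segment $[0,\xi]$ whenever $\xi\in C_i$, and satisfies $B(0,c)\subset C_i\subset B(0,M)$ for some $c,M>0$. We put
\[
h_i(\nu):=\sup_{\xi\in C_i}\langle-\xi,\nu\rangle .
\]
If $C_i$ is the unit ball of a norm, then $h_i$ is the dual norm $\|\cdot\|_*$. Absolutely continuous measures are identified with their densities, and ``rectifiable'' means countably $\Hd$-rectifiable.

\paragraph{Traces}
Let $\nu$ be a unit vector. A measurable function $f$ has the trace $f^\nu(x)\in\R$ on the \emph{side $\nu$} of $x$ if $z\mapsto f(x+rz)$ converges to this number in measure on bounded subsets of $\{\langle z,\nu\rangle>0\}$ as $r\to0$. A set $A$ has density one (zero) on that side if $\chi_A^\nu(x)$ is one (zero). For any Borel set $A$, let $\partial^*A$ be the set of $x\in\Omega$ at which $A$ has density one on some side $\nu_A(x)$ and density zero on the side $-\nu_A(x)$. For sets of finite perimeter this is the reduced boundary, up to an $\Hd$-null set.

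\paragraph{Functions of bounded variation}
We use the following facts about a $BV$ function $u$, possibly vector-valued.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The jump set $J_u$ is rectifiable. At each of its points the two traces are distinct and are attained in $L^1$, and $\Hd$-a.e.\ other point is a Lebesgue point. The measure $|Du|$ vanishes on $\Hd$-null sets, and on a rectifiable set with normal $\nu$ it equals $|u^\nu-u^{-\nu}|\Hd$ \cite[Lemma 3.76, Theorems 3.77 and 3.78]{AFP}.
\item\label{F2} The set of Lebesgue points at which $u$ has the value zero is $|Du|$-null \cite[Propositions 3.73 and 3.92]{AFP}.
\item\label{F3} If $u$ vanishes on at least a fraction $\kappa>0$ of a ball $B$ of radius $r$, then $\int_B|u|\de x\le C(d,\kappa)\,r\,|Du|(B)$. This follows from the Poincar\'e inequality.
\end{enumerate}

\paragraph{Admissible densities}
A measurable function $f:\Omega\to\R$ is \emph{regulated on lines} if, for every direction, its restriction to almost every line in that direction has finite one-sided essential limits at each point of $\Omega$ on the line. Examples are continuous functions, $BV$ functions \cite[Theorem 3.103]{AFP}, and functions in $W^{s,p}$ with $sp>1$. The class is closed under sums, products, and maxima.

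We call a density $\rho_i$ \emph{admissible} if it is regulated on lines and
\begin{equation}\label{eq:adm}
w_i\le\rho_i\le\Lambda w_i\qquad\text{for some }0\le w_i\in BV(\Omega)\text{ and some }\Lambda\ge1 .
\end{equation}
Every non-negative $BV$ function is admissible. So is its product with any function that is regulated on lines and lies between two positive constants.

\subsection{Main results}

Let $\brho=(\rho_1,\dots,\rho_K)$ be non-negative integrable densities. For a partition $\bA$ we define
\begin{equation}\label{eq:per}
A_i^{-\eps}:=\big\{x\in\Omega:\Ld\big(((x+\eps C_i)\cap\Omega)\setminus A_i\big)=0\big\},
\qquad
\Per_\eps(\bA;\brho):=\frac1\eps\sum_{i=1}^K\rho_i(A_i\setminus A_i^{-\eps}).
\end{equation}
For $K=2$ and $C_1=C_2=B(0,1)$ this is the functional of \cite{BS}. We write $\bA_k\to\bA$ in $L^1(\brho)$ if $\sum_i\rho_i(A_{i,k}\triangle A_i)\to0$. This is implied by local convergence in measure. For admissible densities we set
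\[
g_i:=w_i\chi_{A_i},\qquad \D:=\{\bA: g_i\in BV(\Omega)\text{ for all }i\}.
\]
The class $\D$ is the one produced by compactness.

\begin{theorem}\label{thm:compact}
Let $\rho_1,\dots,\rho_K$ be admissible. If $\eps_k\to0$ and $\sup_k\Per_{\eps_k}(\bA_k;\brho)<\infty$, then a subsequence of $(\bA_k)$ converges in $L^1(\brho)$, and every limit belongs to $\D$.
\end{theorem}

Partitions in $\D$ need not have locally finite perimeter. For instance, in a region where $\rho_2=\rho_3=0$, the set $A_2\cup A_3$ can be divided between the two labels arbitrarily. Nevertheless, the relevant part of the interface is rectifiable. For $\bA\in\D$ put
\[
\Sigma_i:=\partial^*A_i\cap J_{g_i},\qquad \nu_i:=\nu_{A_i},\qquad \Sigma:=\Sigma_1\cup\dots\cup\Sigma_K .
\]
On $\Sigma_i$ we have $g_i^{-\nu_i}=0$. Hence $\pm\nu_i$ is the normal of $J_{g_i}$ and $g_i^{\nu_i}>0$. By Lemma~\ref{lem:trace} below, the traces $\rho_i^{\pm\nu_i}$ exist $\Hd$-a.e.\ on $\Sigma_i$. We define
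\begin{equation}\label{eq:as}
a_i:=h_i(\nu_i)\,\rho_i^{\nu_i},\qquad s_i:=h_i(\nu_i)\,\big(\rho_i^{\nu_i}-\rho_i^{-\nu_i}\big)_+\qquad\text{on }\Sigma_i,
\end{equation}
and $a_i=s_i=0$ elsewhere. Since $s_i\le a_i\le M\Lambda g_i^{\nu_i}$, both are $\Hd$-integrable by \ref{F1}.

The number $a_i$ is the cost of the boundary layer of class $i$, and $s_i$ is what one saves by pushing that layer across the interface. At each point only one class can make this saving. Accordingly, we set
\begin{equation}\label{eq:limit}
\beta:=\sum_{i=1}^Ka_i-\max_{1\le i\le K}s_i,
\qquad
\Per(\bA;\brho):=
\begin{dcases}
\int_\Sigma\beta\de\Hd&\text{if }\bA\in\D,\\
\infty&\text{otherwise.}
\end{dcases}
\end{equation}

\begin{theorem}\label{thm:gamma}
Let $\rho_1,\dots,\rho_K$ be admissible. Then $\Per_\eps(\cdot;\brho)$ Gamma-converges to $\Per(\cdot;\brho)$, both in $L^1(\brho)$ and for local convergence in measure. More precisely:
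\begin{enumerate}[label=(\roman*)]
\item If $\eps_k\to0$ and $\bA_k\to\bA$ in $L^1(\brho)$, then $\Per(\bA;\brho)\le\liminf_k\Per_{\eps_k}(\bA_k;\brho)$.
\item For each $\bA\in\D$ there are partitions $\bG_\eps=(G_{1,\eps},\dots,G_{K,\eps})$ converging to $\bA$ locally in measure with
\begin{equation}\label{eq:recovery}
\Per_\eps(\bG_\eps;\brho)\to\Per(\bA;\brho)
\qquad\text{and}\qquad
\sum_i\rho_i\big(G_{i,\eps}^{-\eps}\setminus A_i\big)=o(\eps).
\end{equation}
\end{enumerate}
\end{theorem}

In particular, the functional in \eqref{eq:limit} does not depend on the choice of the $w_i$.

\begin{remark}[Comparison with \cite{BS}]
By \ref{F1}, $\Hd$-a.e.\ point of $\partial^*A_i\setminus\Sigma_i$ is a Lebesgue point of $g_i$ with value zero, so $\rho_i^{\nu_i}=0$ there. Consequently, if $\bA\in\D$ consists of sets of finite perimeter and all $C_i$ are the unit ball of one norm, then
\[
\Per(\bA;\brho)=\sum_{i<j}\int_{\partial^*A_i\cap\partial^*A_j}\min\{\rho_i^{\nu_i}+\rho_j^{\nu_i},\ \rho_i^{-\nu_i}+\rho_j^{-\nu_i},\ \rho_i^{\nu_i}+\rho_j^{-\nu_i}\}\,\|\nu_i\|_*\de\Hd .
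\]
Under \eqref{eq:BShyp} we can take $w_i=\rho_i$. If $A_1$ has finite perimeter, then $\bA\in\D$ by the product rule. Conversely, if $\bA\in\D$, then $(\rho_1+\rho_2)\chi_{A_1}=g_1+\rho_2-g_2\in BV(\Omega)$, and truncation gives $\chi_{A_1}\in BV(\Omega)$. Thus Theorems~\ref{thm:compact} and~\ref{thm:gamma} contain \cite[Theorems 2.1 and 2.3]{BS}.
\end{remark}

We next drop the Euclidean structure and the existence of densities. Let $(X,\mathsf d)$ be a complete separable metric space, and let $\rho_1,\rho_2$ be finite Borel measures on $X$. Write $\rho:=\rho_1+\rho_2$ for the feature distribution and $\eta:=\mathrm d\rho_1/\mathrm d\rho:X\to[0,1]$ for the label probability. For a Borel set $A$ let
\begin{equation}\label{eq:perX}
\Per^X_\eps(A):=\frac1\eps\rho_1\big(\{x\in A:\dist(x,A^c)<\eps\}\big)+\frac1\eps\rho_2\big(\{x\in A^c:\dist(x,A)<\eps\}\big).
\end{equation}
Following \cite{Mi,AD}, the perimeter of $A$ in an open subset $U$ of $(X,\mathsf d,\rho)$ is
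\begin{equation}\label{eq:Prho}
P_\rho(A;U):=\inf\Big\{\liminf_k\int_U\lip u_k\de\rho:\ u_k\text{ locally Lipschitz on }U,\ u_k\to\chi_A\text{ in }L^1(U,\rho)\Big\}.
\end{equation}
Here $\lip u(x):=\limsup_{y\to x}|u(y)-u(x)|/\mathsf d(x,y)$, with the value zero at isolated points.

We call $\eta$ \emph{asymptotically continuous} if, for every $\delta>0$, each point of $X$ has an open neighborhood $U$ for which there are Borel sets $(N_r)_{r>0}$ with
\begin{equation}\label{eq:AC}
\rho(N_r)=o(r)\ \text{ as }r\to0,
\qquad
|\eta(x)-\eta(y)|\le\delta\ \text{ for }x,y\in U\setminus N_r\text{ with }\mathsf d(x,y)<r .
\end{equation}
A continuous $\eta$ has this property with $N_r=\emptyset$.

\begin{theorem}\label{thm:metric}
If $\eta$ is asymptotically continuous, then $\Per^X_\eps$ Gamma-converges in $L^1(X,\rho)$ to $P_\rho(\cdot;X)$. In particular, the limit does not depend on the labels.
\end{theorem}

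The measure $\rho$ may be singular and $X$ may be infinite-dimensional. We claim no compactness in this generality. Taking $X=\overline\Omega$ with any norm covers the densities of \cite{LKGB}.

For the regularity threshold, let $\omega_p(f,r):=\sup_{|y|\le r}\|f(\cdot+y)-f\|_{L^p(\R^d)}$. For $0<s<1$, the space $B^s_{p,q}(\Omega)$ consists of the restrictions to $\Omega$ of those $f\in L^p(\R^d)$ for which $r^{-s}\omega_p(f,r)$ belongs to $L^q((0,1),\mathrm dr/r)$.

\begin{theorem}\label{thm:threshold}
Let $\Omega$ be a bounded Lipschitz domain, $K=2$, and $C_1=C_2=B(0,1)$. For $0<s<1$, $1\le p<\infty$, and $1\le q\le\infty$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\Per_\eps(\cdot;\brho)$ has a Gamma-limit in $L^1(\Omega)$ for all non-negative $\rho_1,\rho_2\in B^s_{p,q}(\Omega)\cap L^\infty(\Omega)$ with $\essinf_\Omega(\rho_1+\rho_2)>0$;
\item either $sp>1$, or $sp=1$ and $q<\infty$.
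\end{enumerate}
Moreover, let $\gamma$ be any function with $\gamma(r)\to\infty$ as $r\to0$. Then there are $\rho_1,\rho_2\in L^1(\R^d)$ with $\omega_1(\rho_i,r)=O(r\gamma(r))$, and with $\rho_1+\rho_2=1$ and $\frac14\le\rho_i\le\frac34$ on $\Omega$, for which no Gamma-limit exists.
\end{theorem}

For $W^{s,p}=B^s_{p,p}$ the condition reads $sp\ge1$. Since $BV(\R^d)$ is characterized by $\omega_1(f,r)=O(r)$, the last assertion shows that this modulus cannot be enlarged by any diverging factor.

Finally we return to \eqref{eq:risk}. Put $m:=\max_i\rho_i$ and $\mathbf m:=(m,\dots,m)$. A partition is a \emph{Bayes partition} if $\rho_i=m$ a.e.\ on $A_i$ for every $i$. The Bayes risk is $R^*:=\int_\Omega(\sum_i\rho_i-m)\de x$.

\begin{theorem}[First-order expansion of adversarial training]\label{thm:AT}
Let $\rho_1,\dots,\rho_K\in L^1(\Omega)$ be non-negative, and assume only that $m$ is admissible. Let $\D$ and $\Sigma_i$ refer to $\mathbf m$. Then $F_\eps:=(R_\eps-R^*)/\eps$ Gamma-converges in $L^1(\mathbf m)$ to
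\[
F(\bA):=
\begin{dcases}
\sum_i\int_{\Sigma_i}\min\{m^{\nu_i},m^{-\nu_i}\}\,h_i(\nu_i)\de\Hd&\text{if $\bA\in\D$ is a Bayes partition},\\
\infty&\text{otherwise},
\end{dcases}
\]
and $\inf F_\eps\to\min F\in[0,\infty]$. If $\min F<\infty$, $\eps_k\to0$, and $R_{\eps_k}(\bA_k)\le\inf R_{\eps_k}+o(\eps_k)$, then a subsequence of $(\bA_k)$ converges in $L^1(\mathbf m)$ to a minimizer of $F$.
\end{theorem}

\begin{example}
We revisit \cite[Example 2]{BS}. Let $\Omega=(-2,2)$ and $C_1=C_2=(-1,1)$. On the intervals $(-2,-1)$, $(-1,1)$, $(1,2)$ let $16\rho_1$ take the values $0,2,5$ and $16\rho_2$ the values $3,2,0$. Among Bayes partitions, $\Per(\cdot;\brho)$ is minimized only by $A_1=(-1,2)$, with value $3/16$. In contrast, $F=4/16$ for all $A_1=(\alpha,2)$ with $|\alpha|\le1$.

In fact $A_1=(0,2)$ minimizes $R_\eps$ for all $\eps\le\frac12$. Its risk is $(1+\eps)/4$. On the other hand, for $\eps'<\eps$, a point $x$ of class $2$ and the point $x+2\eps'$ of class $1$ can be moved to the same place. So every partition has risk at least
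\[
\int_{-1-2\eps'}^1\min\{\rho_2(x),\rho_1(x+2\eps')\}\de x=\frac{1+\eps'}{4} .
\]
Hence the source condition cannot simply be deleted from \cite[Theorem 2.5]{BS}: the selecting functional has to change as well.
\end{example}

\subsection{Auxiliary results and reformulations of the perimeter}\label{ssec:aux}

Let $O_i$ be the set of $x\in\Omega$ such that $\Ld(B(x,r)\setminus A_i)=0$ for some $r>0$. These sets are open and pairwise disjoint, $\Ld(O_i\setminus A_i)=0$, and
\begin{equation}\label{eq:erosion}
A_i^{-\eps}=\{x\in\Omega:(x+\eps C_i)\cap\Omega\subset O_i\}\subset O_i .
\end{equation}
We always have $R_\eps(\bA)\ge\sum_i\rho_i(\Omega\setminus A_i^{-\eps})$. Equality holds if $O_i\subset A_i$ for all $i$, which can be arranged by changing $\bA$ on a null set.

The same argument compares \eqref{eq:per} and \eqref{eq:perX} when $X=\overline\Omega$ and $C_1=C_2$ is the unit ball of the norm inducing $\mathsf d$. We have $\Per_\eps^X(A)\ge\Per_\eps((A\cap\Omega,\Omega\setminus A);\brho)$. Equality holds once we add to $A$ (remove from $A$) all points of $\overline\Omega$ having a relative neighborhood that is essentially contained in $A$ (in $A^c$). These two sets of points are disjoint, and $A$ changes only by a null set. Therefore the pointwise and the essential formulations have the same lower and upper Gamma-limits along every sequence $\eps_k\to0$.

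The next lemma shows that limits along lines produce traces.

\begin{lemma}\label{lem:trace}
Let $f$ be regulated on lines and let $S\subset\Omega$ be rectifiable with unit normal $\nu$. Then $f^{\pm\nu}$ exist $\Hd$-a.e.\ on $S$. For each $\xi\in\R^d$,
\[
f^{\pm\nu}(x)=\esslim_{t\downarrow0}f(x\pm t\xi)\qquad\text{for $\Hd$-a.e.\ }x\in S\text{ with }\langle\xi,\nu(x)\rangle>0 .
\]
\end{lemma}

\begin{proof}
It suffices to prove the formula with the upper sign, including the existence of its left-hand side. Indeed, we may replace $(\xi,\nu)$ by $(-\xi,-\nu)$, and the first assertion follows by taking $\xi=\pm e_1,\dots,\pm e_d$. By rectifiability we may assume that $\xi=e_d$ and that $S$ lies on the graph of a $C^1$ function $\varphi$, with $\nu$ pointing upward.

Put $\tilde f(x',t):=f(x',\varphi(x')+t)$. For a.e.\ $x'$ the limit $f_0(x'):=\esslim_{t\downarrow0}\tilde f(x',t)$ exists, that is,
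\[
\esssup_{0<t<1/n}|\tilde f(x',t)-f_0(x')|\to0\qquad\text{as }n\to\infty .
\]
By the theorems of Egorov and Lusin, a.e.\ $x'$ belongs to, and is a density point of, a compact set on which this convergence is uniform and $f_0$ is continuous. At such a point $\tilde f^{e_d}(x',0)=f_0(x')$. The map $(x',t)\mapsto(x',\varphi(x')+t)$ is a $C^1$ diffeomorphism whose differential sends $\{t>0\}$ to $\{\langle z,\nu\rangle>0\}$. Hence $f^\nu(x',\varphi(x'))=f_0(x')$.
\end{proof}

On complete separable metric spaces we use two known properties of \eqref{eq:Prho}.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} The map $U\mapsto P_\rho(A;U)$ extends to a Borel measure with values in $[0,\infty]$ \cite[Lemma 5.2]{AD}.
\item\label{P2} For $U=X$, the infimum is unchanged if only Lipschitz functions $X\to[0,1]$ are admitted; see \cite[Remarks 3.4 and 3.5]{ADG} and \cite[Theorem 4.5.3]{DM}.
\end{enumerate}

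\section{Gamma-convergence and compactness}\label{sec:gamma}

In the first three subsections the densities are admissible, and we omit $\brho$ from the notation for the perimeters.

\subsection{Compactness}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Let $O_{i,k}$ be the open sets associated with $\bA_k$ in Section~\ref{ssec:aux}. Put $E_{i,k}:=A_{i,k}^{-\eps_k}$ and
\[
v_{i,k}:=\min\Big\{1,\frac{\dist(\cdot,\Omega\setminus O_{i,k})}{c\,\eps_k}\Big\},
\]
where the distance to the empty set is $\infty$. This function vanishes on $\Omega\setminus O_{i,k}$ and equals one on $E_{i,k}$, by \eqref{eq:erosion}. So $|v_{i,k}-\chi_{A_{i,k}}|$ and $c\,\eps_k|\nabla v_{i,k}|$ are both bounded a.e.\ in $\Omega$ by $\chi_{A_{i,k}\setminus E_{i,k}}$. Since $w_i\le\rho_i$, we get
\[
|D(w_iv_{i,k})|(\Omega)\le|Dw_i|(\Omega)+c^{-1}\Per_{\eps_k}(\bA_k),
\qquad
\|w_iv_{i,k}-w_i\chi_{A_{i,k}}\|_{L^1}\le\eps_k\Per_{\eps_k}(\bA_k).
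\]
By compactness in $BV$, along a subsequence $w_i\chi_{A_{i,k}}$ converges a.e.\ to a function in $BV(\Omega)$. Hence $\chi_{A_{i,k}}\to\chi_{A_i'}$ a.e.\ on $\{w_i>0\}$ for some set $A_i'\subset\{w_i>0\}$ with $w_i\chi_{A_i'}\in BV(\Omega)$.

Up to null sets, the $A_i'$ are disjoint and cover $\bigcap_i\{w_i>0\}$. We give each remaining point the first label $i$ for which $w_i$ vanishes there. This defines a partition $\bA\in\D$, and $\bA_k\to\bA$ in $L^1(\brho)$ by dominated convergence. Two limits of the same sequence have the same functions $w_i\chi_{A_i}$, so every limit lies in $\D$.
\end{proof}

\subsection{Liminf bound}

We slice each class in its own direction. The only information shared between the classes is that a point of $\Sigma$ lies in at most one of the sets $O_{i,k}$.

\begin{proof}[Proof of Theorem~\ref{thm:gamma}(i)]
We may assume that $\Per_{\eps_k}(\bA_k)$ has a finite limit. Then $\bA\in\D$ by Theorem~\ref{thm:compact}. Let $O_{i,k}$ and $E_{i,k}$ be as above. Since $\rho_i(A_{i,k}\setminus E_{i,k})\to0$, both sets converge to $A_i$ in $\rho_i$-measure. After passing to a subsequence, there is a Lebesgue null set $Z$ such that for $y\notin Z$ with $\rho_i(y)>0$,
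\begin{equation}\label{eq:pointwise}
y\in A_i\ \Longrightarrow\ y\in E_{i,k}\text{ for large }k,
\qquad
y\notin A_i\ \Longrightarrow\ y\notin O_{i,k}\text{ for large }k .
\end{equation}

\textbf{Step 1: Reduction to lines.}
Fix $\tau\in(0,1)$. Up to a null set, $\Sigma_i$ is a countable disjoint union of subsets of $C^1$ hypersurfaces, on each of which $\nu_i$ agrees with a continuous normal. By subdividing and using inner regularity, we find finitely many disjoint compact pieces $S\subset\Sigma_i$ of such hypersurfaces and vectors $\xi_S\in C_i$ with the following properties:
\begin{itemize}
\item $\langle-\xi_S,\nu_i\rangle\ge(1-\tau)h_i(\nu_i)$ on $S$;
\item each line parallel to $\xi_S$ meets $S$ at most once;
\item the union $S_i$ of the pieces satisfies $\int_{\Sigma_i\setminus S_i}a_i\de\Hd<\tau$.
\end{itemize}
For small $r>0$, the tubes $S+(-r,r)\xi_S$ belonging to one class are disjoint and contained in $\Omega$. For $x\in S$ put
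\[
\ell_{i,k}(x):=\frac{h_i(\nu_i(x))}{\eps_k}\int_{-r}^r\big(\rho_i\chi_{O_{i,k}\setminus E_{i,k}}\big)(x+t\xi_S)\de t,
\]
and let $\ell_{i,k}=0$ outside $S_i$. The map $(x,t)\mapsto x+t\xi_S$ is injective on $S\times\R$ and has Jacobian $|\langle\xi_S,\nu_i\rangle|$. The area formula gives
\begin{equation}\label{eq:sliced}
\Per_{\eps_k}(\bA_k)\ge(1-\tau)\int_\Sigma\sum_i\ell_{i,k}\de\Hd .
\end{equation}

\textbf{Step 2: The estimate on one line.}
We claim that for $\Hd$-a.e.\ $x\in S_i$,
\begin{equation}\label{eq:line}
\ell_{i,k}(x)\ge a_i(x)-s_i(x)\chi_{O_{i,k}}(x)-o(1)\qquad\text{as }k\to\infty .
\end{equation}
Write $x_t:=x+t\xi_S$, $\rho^{\rm in}:=\rho_i^{\nu_i}(x)$, and $\rho^{\rm out}:=\rho_i^{-\nu_i}(x)$. For a.e.\ $x\in S$ we have $x_t\notin Z$ for a.e.\ $t$. Moreover, by Lemma~\ref{lem:trace} applied to $\rho_i$ and $g_i$, the pair $(\rho_i,g_i)(x_t)$ has the essential limits $(\rho^{\rm in},g_i^{\nu_i}(x))$ as $t\uparrow0$ and $(\rho^{\rm out},0)$ as $t\downarrow0$.

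Given $\delta>0$, choose $r'\in(0,r)$ such that $\rho_i(x_t)\ge\rho^{\rm in}-\delta$ a.e.\ on $(-r',0)$ and $\rho_i(x_t)\ge\rho^{\rm out}-\delta$ a.e.\ on $(0,r')$. Since $g_i^{\nu_i}(x)>0$, \eqref{eq:pointwise} yields $t_1\in(-r',0)$ with $x_{t_1}\in E_{i,k}$ for large $k$. If $\rho^{\rm out}>0$, then $x_t\notin A_i$ for a.e.\ small $t>0$, because $\rho_i\le\Lambda g_i$ on $A_i$. In that case \eqref{eq:pointwise} also yields $t_2\in(0,r')$ with $x_{t_2}\notin O_{i,k}$ for large $k$.

Let $k$ be large. If $x\in O_{i,k}$ and $\rho^{\rm out}=0$, then $a_i(x)-s_i(x)=0$ and there is nothing to prove. Otherwise there is a first time $T\in(t_1,r')$ with $x_T\notin O_{i,k}$, and $T\le0$ if $x\notin O_{i,k}$. Because $[0,\xi_S]\subset C_i$, \eqref{eq:erosion} shows that $x_t\notin E_{i,k}$ for $t\in[T-\eps_k,T]$. In particular $T-\eps_k>t_1$, and therefore
\[
x_t\in O_{i,k}\setminus E_{i,k}\qquad\text{for all }t\in[T-\eps_k,T).
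\]
Integrating over this interval gives $\ell_{i,k}(x)\ge h_i(\nu_i)(\min\{\rho^{\rm in},\rho^{\rm out}\}-\delta)$. If $x\notin O_{i,k}$, it even gives $\ell_{i,k}(x)\ge h_i(\nu_i)(\rho^{\rm in}-\delta)$. As $a_i-s_i=h_i(\nu_i)\min\{\rho^{\rm in},\rho^{\rm out}\}$ and $\delta$ is arbitrary, \eqref{eq:line} follows.

\textbf{Step 3: Summation over the classes.}
The sets $O_{1,k},\dots,O_{K,k}$ are disjoint, so $\sum_is_i\chi_{O_{i,k}}\le\max_is_i$ at every point. Hence
\[
\liminf_k\sum_i\ell_{i,k}\ge\beta-\sum_ia_i\chi_{\Sigma_i\setminus S_i}\qquad\Hd\text{-a.e.\ on }\Sigma .
\]
Fatou's lemma and \eqref{eq:sliced} give $\lim_k\Per_{\eps_k}(\bA_k)\ge(1-\tau)(\Per(\bA)-K\tau)$. We conclude by letting $\tau\to0$.
\end{proof}

\subsection{Limsup bound}

The construction has three parts.
\begin{enumerate}
\item We determine the optimal displacement of the interface and approximate it by a continuous field $V$.
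\item We give $x$ the most frequent label in the ball $B(x-\eps V(x),\tau\eps)$, where $\tau$ is small and fixed.
\item We show that the resulting energy is dominated at scale $\eps$ by a fixed finite measure, so that it can be computed by blowing up at single points.
\end{enumerate}
The last part rests on the following lemma.

\begin{lemma}\label{lem:average}
Let $\lambda$ be a finite Borel measure on $\R^d$, and let $J$ be a rectifiable Borel set with normal $\nu$ on which $\lambda$ equals $\theta\Hd$. Let $S\subset J$ be Borel, and let $\Phi:S\to[0,\infty]$ and $e_\eps:\R^d\to[0,\infty]$ be measurable. Suppose that there are $R,C_0>0$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\int_{B(x,\eps)}e_\eps\de\Ld\le C_0\,\lambda(B(x,R\eps))$ for all $x\in\R^d$ and $\eps>0$;
\item for $\lambda$-a.e.\ $y\notin J$, we have $e_\eps=0$ on $B(y,(R+1)\eps)$ for small $\eps$;
\item for $\lambda$-a.e.\ $y\in S$ there is a profile $\phi:\R\to[0,\infty)$ with $\int_\R\phi\de t\le\Phi(y)$ such that
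\[
\big(\eps e_\eps(y+\eps z)-\phi(\langle z,\nu(y)\rangle)\big)_+\to0\qquad\text{in }L^1_{\rm loc}(\R^d,\mathrm dz).
\]
\end{enumerate}
Then
\[
\limsup_{\eps\to0}\int_{\R^d}e_\eps\de x\le\int_S\Phi\de\Hd+C_0R^d\lambda(J\setminus S).
\]
\end{lemma}

\begin{proof}
Let $\bar e_\eps(x)$ be the mean of $e_\eps$ over $B(x,\eps)$. By (a), it vanishes wherever $\lambda(B(x,R\eps))$ does. With the convention $0/0=0$, Fubini's theorem gives $\int e_\eps\de x=\int\bar e_\eps\de x=\int I_\eps\de\lambda$, where
\[
I_\eps(y):=\int_{B(y,R\eps)}\frac{\bar e_\eps(x)}{\lambda(B(x,R\eps))}\de x
=\int_{B(0,R)}\frac{\eps\,\bar e_\eps(y+\eps z)}{\eps^{1-d}\lambda(B(y+\eps z,R\eps))}\de z .
\]
By (a), the last integrand is at most $C_0/\Ld(B(0,1))$, so $I_\eps\le C_0R^d$. By (b), $I_\eps\to0$ at $\lambda$-a.e.\ point outside $J$.

At $\lambda$-a.e.\ $y\in S$ we have $0<\theta(y)<\infty$, and the blow-ups of the restriction of $\lambda$ to $J$ converge weakly* to $\theta(y)\Hd$ on the plane $\nu(y)^\perp$ \cite[Theorem 2.83]{AFP}. Fix $z\in B(0,R)$, put $t:=\langle z,\nu(y)\rangle$, and let $\alpha(t)$ be the measure of a $(d-1)$-dimensional ball of radius $\sqrt{R^2-t^2}$. The lower limit of the denominator is at least
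\[
\theta(y)\,\Hd\big(\nu(y)^\perp\cap B(z,R)\big)=\theta(y)\alpha(t).
\]
By (c), the upper limit of the numerator is at most the mean $\bar\phi(t)$ of $\phi(t+\langle\cdot,\nu(y)\rangle)$ over $B(0,1)$. Note that $\int\bar\phi\de t=\int\phi\de t$. The slice of $B(0,R)$ at height $t$ also has measure $\alpha(t)$. So the reverse Fatou lemma gives
\[
\limsup_{\eps\to0}I_\eps(y)\le\int_{-R}^R\frac{\bar\phi(t)}{\theta(y)\alpha(t)}\,\alpha(t)\de t\le\frac{\Phi(y)}{\theta(y)} .
\]
A second application of the reverse Fatou lemma, now with respect to $\lambda$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}(ii)]
Extend $\rho_i$ and $w_i$ by zero, and add $\R^d\setminus\Omega$ to $A_1$. Then $g_i=w_i\chi_{A_i}$ and $\bar g_i:=w_i-g_i$ belong to $BV(\R^d)$ \cite[Theorem 3.87]{AFP}. Let $J\subset\overline\Omega$ be the jump set of the vector $(g_i,\bar g_i)_{i\le K}$, and let $\nu$ be its normal. The function
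\[
\vartheta:=\sum_i\big(|g_i^\nu-g_i^{-\nu}|+|\bar g_i^\nu-\bar g_i^{-\nu}|\big)
\]
is $\Hd$-integrable on $J$.

\textbf{Step 1: The optimal displacement.}
We work at $\Hd$-a.e.\ $y\in J$. For $n=\pm\nu(y)$, put $p_i^n:=\rho_i^n(y)$ if $y\in\Omega$ and $p_i^n:=\Lambda w_i^n(y)$ if $y\in\partial\Omega$. In both cases $w_i^n\le p_i^n\le\Lambda w_i^n$, and
\begin{equation}\label{eq:rhoblow}
\big(\rho_i(y+\eps z)-p_i^n\big)_+\to0\qquad\text{in $L^1$ on bounded subsets of }\{\langle z,n\rangle>0\}.
\end{equation}
For $y\in\Omega$ this follows from Lemma~\ref{lem:trace} and Vitali's theorem, because $\rho_i\le\Lambda w_i$ and the traces of $w_i$ are attained in $L^1$. For $y\in\partial\Omega$ it follows from these last two facts alone.

We say that class $i$ \emph{occupies} the side $n$ if $g_i^n(y)>0$. Then $A_i$ has density one on that side, so $\bar g_i^n=0$ and all other classes have density zero there. If class $i$ does not occupy the side $n$, then $\bar g_i^n=w_i^n$, and hence
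\begin{equation}\label{eq:dichotomy}
w_i^n=0\qquad\text{or}\qquad A_i\text{ has density zero on the side }n .
\end{equation}

Let $I$ be the set of classes that occupy exactly one side, and denote that side by $n_i$. There are at most two such classes, and if there are two, they occupy opposite sides. If $h_i(n_i)(p_i^{n_i}-p_i^{-n_i})$ is positive for some $i\in I$, let $j$ be the first index in $I$ maximizing this quantity, and put $V_0(y):=-h_j(n_j)n_j$. Otherwise no $j$ is selected and $V_0(y):=0$. Define
\[
b_i(y):=
\begin{cases}
h_i(n_i)\,p_i^{-n_i}&\text{if }i=j,\\
h_i(n_i)\,p_i^{n_i}&\text{for all other }i\in I,\\
0&\text{if }i\notin I .
\end{cases}
\]
We claim that
\begin{equation}\label{eq:bbeta}
\sum_ib_i(y)\le\beta(y).
\end{equation}
The sum vanishes if $I$ is empty, or if $I=\{i\}$ with $w_i^{-n_i}=0$. This covers $y\in\partial\Omega$, where an exterior cone forces all traces on one side to vanish. In the remaining cases $y\in\Omega$, and each $A_i$ with $i\in I$ has density zero on the side $-n_i$, either by \eqref{eq:dichotomy} or because another class occupies that side. Then $I=\{i:y\in\Sigma_i\}$ and $n_i=\nu_i$, so \eqref{eq:bbeta} holds with equality.

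\textbf{Step 2: The vote.}
Fix $\tau\in(0,1)$ and $\delta>0$. By the theorems of Lusin and Tietze, there are a compact set $S\subset J$ and a continuous field $V:\R^d\to\R^d$ with
\[
|V|\le M,\qquad V=V_0\text{ on }S,\qquad\int_{J\setminus S}\vartheta\de\Hd<\delta .
\]
Let $G_i=G_{i,\eps}$ be the set of $x\in\R^d$ for which $i$ is the first index maximizing
\[
\Ld\big(A_i\cap B(x-\eps V(x),\tau\eps)\big).
\]
These sets form a Borel partition. The winning class fills at least a fraction $1/K$ of the voting ball. Together with the continuity of $V$, this implies the following for every $y\in\R^d$, all $z$ in a given bounded set, and all small $\eps$:
\begin{enumerate}[label=(V\arabic*)]
\item\label{V1} If $A_i$ has density one (zero) at $y$, then $y+\eps z$ belongs (does not belong) to $G_i$.
\item\label{V2} If $A_i$ has density one (zero) on the side $n$ of $y$, the same holds whenever $\langle z-V(y),n\rangle>2\tau$.
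\end{enumerate}
By \ref{V1}, $\chi_{G_i}\to\chi_{A_i}$ almost everywhere.

Let $E_i:=\{x\in\R^d:\Ld((x+\eps C_i)\setminus G_i)=0\}$ and, for fixed $i$, put
\[
e_\eps':=\frac1\eps\rho_i\chi_{G_i\setminus E_i},\qquad e_\eps'':=\frac\Lambda\eps\bar g_i\chi_{G_i\cap E_i}.
\]
Let $\bG_\eps$ be the restriction of the new partition to $\Omega$. Since $E_i\cap\Omega\subset G_i^{-\eps}$, we have
\begin{equation}\label{eq:split}
\rho_i(G_i\setminus G_i^{-\eps})+\rho_i(G_i^{-\eps}\setminus A_i)
=\rho_i\big(G_i\setminus(G_i^{-\eps}\cap A_i)\big)
\le\eps\int_{\R^d}(e_\eps'+e_\eps'')\de x .
\end{equation}
We will apply Lemma~\ref{lem:average} with $R:=2M+2$ twice: to $e_\eps'$ with $\lambda':=|Dg_i|+|D\bar g_i|$, and to $e_\eps''$ with $\lambda'':=|D\bar g_i|$.

\textbf{Step 3: Hypotheses (a) and (b).}
Let $B^*:=B(x,R\eps)$. If $B(x,\eps)$ contains a point $x'\in G_i$, then the voting ball of $x'$ lies in $B^*$. So $A_i$ fills at least a fraction $(\tau/R)^d/K$ of $B^*$. As $\bar g_i=0$ on $A_i$, \ref{F3} gives
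\[
\int_{B^*}\bar g_i\de\Ld\le C\eps\,|D\bar g_i|(B^*).
\]
If moreover $x'\notin E_i$, then $x'+\eps C_i$ contains a point outside $G_i$, whose voting ball also lies in $B^*$. Then $\R^d\setminus A_i$ fills at least the same fraction of $B^*$, and
\[
\int_{B^*}g_i\de\Ld\le C\eps\,|Dg_i|(B^*).
\]
Since $\rho_i\le\Lambda(g_i+\bar g_i)$, this proves (a) for both functions. The constant $C_0$ depends on $d,K,M,\Lambda,\tau$, but not on $V$ or $\delta$.

By \ref{F1} and \ref{F2}, $|Dg_i|$-a.e.\ $y\notin J$ is a Lebesgue point of $g_i$ with positive value, and hence a point of density one of $A_i$. In the same way, $|D\bar g_i|$-a.e.\ $y\notin J$ is a point of density zero of $A_i$. By \ref{V1}, for small $\eps$, the function $e_\eps'$ vanishes on $B(y,(R+1)\eps)$ in both cases, and $e''_\eps$ does so in the second case. This is (b).

\textbf{Step 4: Hypothesis (c).}
We show that at $\Hd$-a.e.\ $y\in S$ there are profiles $\phi'$ for $e'_\eps$ and $\phi''$ for $e''_\eps$ with
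\begin{equation}\label{eq:profiles}
\int_\R\phi'\de t\le b_i(y)+4\tau\Lambda\vartheta(y),\qquad\int_\R\phi''\de t\le2\tau\Lambda\vartheta(y).
\end{equation}
We describe sets in the variable $z=(x-y)/\eps$. All inclusions are meant on an arbitrary bounded set of $z$, for small $\eps$.

\emph{Case 1: Class $i$ occupies both sides.} By \ref{V1}, $G_i\setminus E_i$ is empty. Both traces of $\bar g_i$ vanish. So we can take $\phi'=\phi''=0$.

\emph{Case 2: Class $i$ occupies neither side.} If both traces of $w_i$ vanish, or if $A_i$ has density zero on both sides, we again take $\phi'=\phi''=0$. Otherwise there is a side $n$ on which $A_i$ does not have density zero. By \eqref{eq:dichotomy} we get $w_i^n=0$, hence $w_i^{-n}>0$, and so $A_i$ has density zero on the side $-n$. No class occupies the side $n$, so $\langle V(y),n\rangle\ge0$. By \ref{V2}, $G_i\subset\{\langle z,n\rangle\ge-2\tau\}$. In the variable $\langle z,n\rangle$ we can therefore take
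\[
\phi'=\phi''=\Lambda w_i^{-n}\chi_{[-2\tau,0]} .
\]
The jump of $\bar g_i$ at $y$ has size $w_i^{-n}$, so $w_i^{-n}\le\vartheta$ and \eqref{eq:profiles} holds.

\emph{Case 3: $i\in I$.} Put $t:=-\langle z,n_i\rangle$, $h:=h_i(n_i)$, and $\sigma:=-\langle V(y),n_i\rangle$. Then $\sigma=h$ if $i=j$, and $\sigma\le0$ otherwise. Let $p(t)$ equal $p_i^{n_i}$ for $t<0$ and $p_i^{-n_i}$ for $t>0$. The jumps of $g_i$ and $\bar g_i$ have sizes $w_i^{n_i}$ and $w_i^{-n_i}$, so $p\le\Lambda\vartheta$. Since $h$ is the supremum of $t$ over $C_i$, \ref{V2} gives
\[
G_i\supset\{t<\sigma-2\tau\},\qquad E_i\supset\{t<\sigma-h-2\tau\}.
\]
If $A_i$ has density zero on the side $-n_i$, then \ref{V2} and the openness of $C_i$ also give
\[
G_i\subset\{t\le\sigma+2\tau\},\qquad E_i\subset\{t\le\sigma-h+2\tau\}\subset\{t\le2\tau\}.
\]
If it does not, then $w_i^{-n_i}=0$ by \eqref{eq:dichotomy}, $I=\{i\}$, and $\sigma=h$. In that situation the blow-ups of $\rho_i$ and $\bar g_i$ vanish on $\{t>0\}$. In either situation, \eqref{eq:rhoblow} and $\bar g_i^{n_i}=0$ show that we can take
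\[
\phi'=p\,\chi_{[\sigma-h-2\tau,\,\sigma+2\tau]},\qquad\phi''=\Lambda\vartheta(y)\,\chi_{[0,2\tau]} .
\]
Since $\int_{\sigma-h}^\sigma p\de t=b_i(y)$, we obtain \eqref{eq:profiles}.

\textbf{Step 5: Conclusion.}
We have $\lambda''(J\setminus S)\le\lambda'(J\setminus S)<\delta$. Combining Lemma~\ref{lem:average} with \eqref{eq:split}, \eqref{eq:profiles}, and \eqref{eq:bbeta}, and summing over $i$, we get
\[
\limsup_{\eps\to0}\Big(\Per_\eps(\bG_\eps)+\frac1\eps\sum_i\rho_i(G_i^{-\eps}\setminus A_i)\Big)
\le\Per(\bA)+6K\Lambda\tau\int_J\vartheta\de\Hd+2KC_0R^d\delta .
\]
We let first $\delta\to0$ and then $\tau\to0$. A diagonal argument gives partitions converging to $\bA$ locally in measure for which the left-hand side is at most $\Per(\bA)$. Together with part (i), this yields both statements in \eqref{eq:recovery}.
\end{proof}

For $\bA\notin\D$ the constant sequence is a recovery sequence, so Theorem~\ref{thm:gamma} is proved.

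\subsection{General feature distributions}

We turn to Theorem~\ref{thm:metric}. For a Borel set $A\subset X$, let $L^{\rm in}$ and $L^{\rm out}$ be the two layers appearing in \eqref{eq:perX}, and put
\[
e_\eps(A):=\frac1\eps\big(\eta\chi_{L^{\rm in}}+(1-\eta)\chi_{L^{\rm out}}\big),
\qquad\text{so that}\qquad
\Per_\eps^X(A)=\int_Xe_\eps(A)\de\rho .
\]
The following local lower bound will also be used in Section~\ref{ssec:threshold}.

\begin{lemma}\label{lem:blend}
Let $U\subset X$ be open, $0<\kappa<\frac14$, $Q:=(1-4\kappa)^{-1}$, and $\eps_k\to0$. Suppose that for large $k$ there are $(\kappa^2/\eps_k)$-Lipschitz functions $\theta_k:U\to\R$ such that $Z_k:=\{x\in U:|\theta_k(x)-\eta(x)|>\kappa\}$ satisfies $\rho(Z_k)=o(\eps_k)$. If $\chi_{A_k}\to\chi_A$ in $L^1(X,\rho)$ and $\sup_k\Per^X_{\eps_k}(A_k)<\infty$, then
\[
P_\rho(A;U)\le(Q^2+Q\kappa)\liminf_k\int_Ue_{\eps_k}(A_k)\de\rho .
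\]
\end{lemma}

\begin{proof}
Let $\psi(t):=\min\{1,Q(t-2\kappa)_+\}$, with $\psi(\infty)=1$. This function is $Q$-Lipschitz, is locally constant outside $[2\kappa,1-2\kappa]$, and satisfies $1-\psi(t)=\psi(1-t)$. Fix $k$, write $\eps=\eps_k$ and $e=e_{\eps_k}(A_k)$, and define on $U$
\[
v^{\rm in}:=\psi\Big(\frac{\dist(\cdot,A_k^c)}\eps\Big),\quad
v^{\rm out}:=1-\psi\Big(\frac{\dist(\cdot,A_k)}\eps\Big),\quad
\zeta:=\psi(\theta_k),\quad
u_k:=\zeta v^{\rm in}+(1-\zeta)v^{\rm out}.
\]
Outside $L^{\rm in}$ we have $v^{\rm in}=\chi_{A_k}$ and $\lip v^{\rm in}=0$. The same holds for $v^{\rm out}$ outside $L^{\rm out}$. By the product rule,
\begin{align*}
|u_k-\chi_{A_k}|&\le\zeta\chi_{L^{\rm in}}+(1-\zeta)\chi_{L^{\rm out}},\\
\lip u_k&\le\frac Q\eps\big(\zeta\chi_{L^{\rm in}}+(1-\zeta)\chi_{L^{\rm out}}\big)+\chi_{L^{\rm in}\cup L^{\rm out}}\lip\zeta .
\end{align*}
On $U\setminus Z_k$ we have $\zeta\le Q\eta$ and $1-\zeta\le Q(1-\eta)$. At a point of this set where $\lip\zeta\neq0$, we have $\theta_k\in[2\kappa,1-2\kappa]$ and hence $\eta\in[\kappa,1-\kappa]$. At such a point
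\[
\lip\zeta\le\frac{Q\kappa^2}\eps\le\frac{Q\kappa}\eps\min\{\eta,1-\eta\}.
\]
Therefore, on all of $U$,
\[
|u_k-\chi_{A_k}|\le Q\eps e+\chi_{Z_k},\qquad\lip u_k\le(Q^2+Q\kappa)e+\frac{2Q}\eps\chi_{Z_k}.
\]
The first bound shows that $u_k\to\chi_A$ in $L^1(U,\rho)$. Integrating the second and using $\rho(Z_k)=o(\eps_k)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
\textbf{Step 1: Liminf bound.}
Let $\eps_k\to0$ and $\chi_{A_k}\to\chi_A$ in $L^1(X,\rho)$. We may assume that $\Per^X_{\eps_k}(A_k)$ has a finite limit. Fix $\kappa\in(0,\frac14)$, and let $U$ and $N_r$ satisfy \eqref{eq:AC} with $\delta=\kappa$. With $r:=\eps_k/\kappa^2$, define the inf-convolution
\[
\theta_k(x):=\inf_{y\in U\setminus N_r}\Big(\eta(y)+\frac{\mathsf d(x,y)}r\Big),
\]
or $\theta_k:=0$ if $U\subset N_r$. This function is $(\kappa^2/\eps_k)$-Lipschitz. For $x\in U\setminus N_r$ we have $\eta(x)-\kappa\le\theta_k(x)\le\eta(x)$: points $y$ with $\mathsf d(x,y)<r$ are controlled by \eqref{eq:AC}, and all other points contribute at least one. Hence Lemma~\ref{lem:blend} applies to $U$ and to all its open subsets. In particular, the measure $P_\rho(A;\cdot)$ from \ref{P1} is finite on $U$.

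Every point is therefore the center of a ball whose closure lies in such a set $U$ and whose boundary is $P_\rho(A;\cdot)$-null. Countably many of these balls $B_n$ cover $X$. The open sets $U_n:=B_n\setminus\bigcup_{l<n}\overline{B_l}$ are disjoint and cover $X$ up to a $P_\rho(A;\cdot)$-null set. Thus
\[
P_\rho(A;X)=\sum_nP_\rho(A;U_n)\le(Q^2+Q\kappa)\lim_k\Per^X_{\eps_k}(A_k).
\]
The prefactor tends to one as $\kappa\to0$.

\textbf{Step 2: Limsup bound.}
For a Lipschitz function $u:X\to[0,1]$, the layer-cake formula gives
\[
\int_0^1\Per^X_\eps(\{u>t\})\de t
=\int_X\frac{u(x)-\inf_{B(x,\eps)}u}\eps\de\rho_1(x)+\int_X\frac{\sup_{B(x,\eps)}u-u(x)}\eps\de\rho_2(x).
\]
The integrands on the right are bounded, and their upper limits as $\eps\to0$ are at most $\lip u$. So for each $\kappa\in(0,\frac12)$ there are levels $t_\eps\in(\kappa,1-\kappa)$ with
\[
\limsup_{\eps\to0}\Per^X_\eps(\{u>t_\eps\})\le\frac1{1-2\kappa}\int_X\lip u\de\rho,
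\qquad
\rho(\{u>t_\eps\}\triangle A)\le\frac1\kappa\|u-\chi_A\|_{L^1(X,\rho)} .
\]
We let $u$ run through an optimal sequence from \ref{P2}, then let $\kappa\to0$, and diagonalize.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{The regularity threshold}\label{ssec:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By Section~\ref{ssec:aux}, we may pass freely between \eqref{eq:per} and \eqref{eq:perX} with $X=\overline\Omega$. For the densities considered here, convergence in $L^1(X,\rho)$ and in $L^1(\Omega)$ are the same.

\textbf{Step 1: Convergence under (b).}
Let $f=(f_1,f_2)$ be an extension of $(\rho_1,\rho_2)$ as in the definition of $B^s_{p,q}(\Omega)$. Condition (b) implies $\omega_p(f,r)^p=o(r)$. If $sp>1$, this follows from $\omega_p(f,r)=O(r^s)$. If $sp=1$ and $q<\infty$, it follows from the monotonicity of $\omega_p$, which gives
\[
\big(r^{-s}\omega_p(f,r)\big)^q\le C\int_r^{2r}\big(t^{-s}\omega_p(f,t)\big)^q\frac{\mathrm dt}t\to0 .
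\]
Given $\delta>0$, let $N_r$ consist of $\partial\Omega$ and all $x$ for which the mean of $|f-f(x)|$ over $B(x,2r)$ exceeds $\delta$. By the inequalities of Chebyshev and Jensen,
\[
\Ld(N_r)\le\delta^{-p}\omega_p(f,2r)^p=o(r).
\]
If $x,y\notin N_r$ and $|x-y|<r$, averaging over $B(x,r)\subset B(x,2r)\cap B(y,2r)$ gives $|f(x)-f(y)|\le2^{d+1}\delta$. Since $\rho_1+\rho_2$ lies between two positive constants, $\rho(N_r)=o(r)$ and $\eta=\rho_1/(\rho_1+\rho_2)$ is a Lipschitz function of $f$ on $\Omega$. Hence $\eta$ is asymptotically continuous, and Theorem~\ref{thm:metric} gives (a).

\textbf{Step 2: A pair of densities.}
The example has a jump that is visible at some scales and invisible at others. Given $\gamma$, choose $1>r_0>r_1>\dots>0$ with $r_{n+1}\le r_n/(n+3)$ and $\gamma\ge n+1$ on $(0,r_n]$. Define $a:(0,\infty)\to[0,1]$ by $a(r_n)=0$ for even $n$ and $a(r_n)=1$ for odd $n$, with $a$ affine in $\log r$ between these points and $a=0$ on $[r_0,\infty)$. Then
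\begin{equation}\label{eq:slow}
r|a'(r)|\le\frac1{\log(n+3)}\le1\qquad\text{for }r_{n+1}<r<r_n .
\end{equation}
In particular,
\begin{equation}\label{eq:slow2}
a(tr_n)-a(r_n)\to0\quad\text{for each }t\in(0,1),
\qquad
r_n\esssup_{r>r_n}|a'(r)|\to0 .
\end{equation}
After a translation, we may assume that $H:=\Hd(\Omega\cap\{x_1=0\})>0$ and $\Hd(\partial\Omega\cap\{x_1=0\})=0$. Put $b(t):=\sgn(t)\,a(|t|)$ and
\[
\rho_1(x):=\tfrac12+\tfrac14b(x_1),\qquad\rho_2(x):=\tfrac12-\tfrac14b(x_1).
\]
We multiply both by a smooth, compactly supported cutoff that equals one on $\Omega$.

Let $|y|\le r\le r_0$. We have $|b(t+y)-b(t)|\le2$ for all $t$, and by \eqref{eq:slow} also $|b(t+y)-b(t)|\le2r/|t|$ for $|t|>2r$. Hence $\omega_p(\rho_i,r)=O(r^{1/p})$ for every $p>1$. For $p=1$ and $r_{n+1}\le r\le r_n$,
\[
\int_\R|b(t+y)-b(t)|\de t\le8r+2r\int_r^\infty|a'|\de t\le8r+2r(n+1)\le10\,r\gamma(r),
\]
so $\omega_1(\rho_i,r)=O(r\gamma(r))$. By H\"older's inequality and compactness of the support, we also have $\omega_1(\rho_i,r)=O(r^{s'})$ for every $s'<1$. Thus $\rho_1,\rho_2\in B^s_{p,q}(\Omega)$ whenever (b) fails. Note that $sp=1$ forces $p>1$.

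\textbf{Step 3: Nonexistence of the Gamma-limit.}
Suppose that a Gamma-limit exists for this pair, and let $\ell$ be its value at the partition $\bA$ with $A_1=\Omega\cap\{x_1<0\}$. For all $n$,
\[
\Per_{r_n}(\bA;\brho)\le\frac1{r_n}\int_{\Omega\cap\{|x_1|<r_n\}}\Big(\frac12-\frac14a(|x_1|)\Big)\de x .
\]
By \eqref{eq:slow2}, the right-hand side tends to $H/2$ along odd $n$. Hence $\ell\le H/2$.

For even $n$, let $\theta_n:=\rho_1$ on $\Omega\cap\{|x_1|\ge r_n\}$ and $\theta_n:=\frac12$ on the rest of $\Omega$. Since $a(r_n)=0$, \eqref{eq:slow2} shows that $\theta_n$ is Lipschitz with constant $o(1/r_n)$. It also shows that
\[
\Ld(\Omega\cap\{|\theta_n-\rho_1|>\kappa\})=o(r_n)\qquad\text{for every }\kappa>0 .
\]
Here $\eta=\rho_1$ and $\rho$ is the Lebesgue measure on $\Omega$. We apply Lemma~\ref{lem:blend} with $U=\Omega$ to a recovery sequence along even $n$, and let $\kappa\to0$. This gives $\ell\ge P_\rho(A_1;\Omega)$. By lower semicontinuity of the classical total variation, $P_\rho(A_1;\Omega)\ge H$. This contradicts $\ell\le H/2$, and proves both that (a) implies (b) and the last assertion of the theorem.
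\end{proof}

The densities in this example satisfy \eqref{eq:adm} with constant $w_i$ and are locally Lipschitz away from one hyperplane. So Theorem~\ref{thm:gamma} fails if one-sided limits are allowed to be missing at even a single point of each line.

\subsection{Asymptotics of adversarial training}

\begin{proof}[Proof of Theorem~\ref{thm:AT}]
For the densities $\mathbf m$, the inequality $s_i>0$ means that $A_i$ has density one on the side where the trace of $m$ is strictly larger. At each point this holds for at most one class, so $\beta=\sum_i(a_i-s_i)$. Hence $F(\bA)=\Per(\bA;\mathbf m)$ for every Bayes partition $\bA$.

By Section~\ref{ssec:aux}, we may replace $R_\eps(\bA)$ by $\sum_i\rho_i(\Omega\setminus A_i^{-\eps})$. Then $\eps F_\eps(\bA)=\int_\Omega m\de x-\sum_i\rho_i(A_i^{-\eps})$, and therefore
\begin{equation}\label{eq:identity}
F_\eps(\bA)=\Per_\eps(\bA;\mathbf m)+\frac1\eps\sum_i\int_{A_i^{-\eps}}(m-\rho_i)\de x
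\ \ge\ \frac1\eps\sum_i\int_{A_i}(m-\rho_i)\de x .
\end{equation}

Suppose that $\eps_k\to0$ and $F_{\eps_k}(\bA_k)$ is bounded. Since $F_\eps\ge\Per_\eps(\cdot;\mathbf m)$, Theorem~\ref{thm:compact} shows that $(\bA_k)$ is precompact in $L^1(\mathbf m)$. The inequality in \eqref{eq:identity} shows that every limit is a Bayes partition. The liminf bound then follows from Theorem~\ref{thm:gamma}(i).

Now let $\bA\in\D$ be a Bayes partition, and let $\bG_\eps$ be given by Theorem~\ref{thm:gamma}(ii) for the densities $\mathbf m$. Since $m=\rho_i$ a.e.\ on $A_i$, the second statement in \eqref{eq:recovery} gives
\[
\sum_i\int_{G_{i,\eps}^{-\eps}}(m-\rho_i)\de x\le\sum_i\int_{G_{i,\eps}^{-\eps}\setminus A_i}m\de x=o(\eps).
\]
By \eqref{eq:identity}, $F_\eps(\bG_\eps)\to F(\bA)$. This proves Gamma-convergence. Convergence of the infima and of almost minimizers is the standard consequence of Gamma-convergence and the compactness shown above.
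\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} L.~Ambrosio and S.~Di Marino. Equivalent definitions of $BV$ space and of total variation on metric measure spaces. \emph{J. Funct. Anal.} 266 (2014), 4150--4188.

\bibitem{ADG} L.~Ambrosio, S.~Di Marino, and N.~Gigli. Perimeter as relaxed Minkowski content in metric measure spaces. \emph{Nonlinear Anal.} 153 (2017), 78--88. arXiv:1603.08412.

\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BGM} L.~Bungert, N.~Garc\'ia Trillos, and R.~Murray. The geometry of adversarial training in binary classification. \emph{Inf. Inference} 12 (2023), 921--968.

\bibitem{BLS} L.~Bungert, T.~Laux, and K.~Stinson. A mean curvature flow arising in adversarial training. arXiv:2404.14402.

\bibitem{BS} L.~Bungert and K.~Stinson. Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning. \emph{Calc. Var. Partial Differential Equations} 63 (2024). arXiv:2211.15223.

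\bibitem{CLL} A.~Chambolle, S.~Lisini, and L.~Lussardi. A remark on the anisotropic outer Minkowski content. \emph{Adv. Calc. Var.} 7 (2014), 241--266.

\bibitem{DM} S.~Di Marino. \emph{Recent advances on $BV$ and Sobolev spaces in metric measure spaces}. PhD thesis, Scuola Normale Superiore, 2014.

\bibitem{FL} I.~Fonseca and P.~Liu. The weighted Ambrosio--Tortorelli approximation scheme. \emph{SIAM J. Math. Anal.} 49 (2017). arXiv:1608.03878.

\bibitem{FM} I.~Fonseca and S.~M\"uller. Relaxation of quasiconvex functionals in $BV(\Omega,\R^p)$ for integrands $f(x,u,\nabla u)$. \emph{Arch. Rational Mech. Anal.} 123 (1993), 1--49.

\bibitem{GJK} N.~Garc\'ia Trillos, M.~Jacobs, and J.~Kim. On the existence of solutions to adversarial training in multiclass classification. arXiv:2305.00075.

\bibitem{LKGB} Y.~Lunk, A.~Y.~Krasnopolsky, D.~Garreau, and L.~Bungert. Explaining the saliency map sparsity of adversarially-trained neural networks. arXiv:2610.10666.

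\bibitem{Madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.

\bibitem{MBO} B.~Merriman, J.~K.~Bence, and S.~J.~Osher. Motion of multiple junctions: a level set approach. \emph{J. Comput. Phys.} 112 (1994), 334--363.

\bibitem{Mi} M.~Miranda Jr. Functions of bounded variation on ``good'' metric spaces. \emph{J. Math. Pures Appl.} 82 (2003), 975--1004.

\bibitem{MM} R.~Morris and R.~Murray. Uniform convergence of adversarially robust classifiers. arXiv:2406.14682.

\bibitem{MMS} R.~Morris, R.~Murray, and K.~Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955.

\bibitem{Sz} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus. Intriguing properties of neural networks. \emph{ICLR}, 2014.

\end{thebibliography}

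\end{document}
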